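\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cof}{cof}

\title{\LARGE\bf Lyapunov functions for almost global attitude control via fixed-step feedback integrators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback integrators extend the attitude dynamics to a Euclidean space, where ordinary integration schemes can be used. For a rigid body whose input is its angular acceleration, the PD law is known to stabilize the extended differential equation from almost all states in a tube around the rotation group. We keep the control law and change the extension off the group. Every consistent explicit Runge--Kutta scheme with a fixed step $h$ then converges to the target from Lebesgue almost every point of the whole ambient space, provided that $h\max\{k_e,k_d,k_p/k_d\}\le\eta_0$. Here $k_p,k_d$ are the PD gains and $k_e$ is the integrator gain. The constant $\eta_0>0$, which we do not evaluate, depends only on the scheme. For forward Euler this condition is optimal up to the value of the constant. For each bounded sequence of additive errors fixed in advance, almost every trajectory has an asymptotic error bounded linearly by their size. For the original extension we find the domain of attraction up to a null set, and show that forward Euler diverges from an open set at every step size.
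\end{abstract}

\section{Introduction}

Geometric PD laws stabilize the attitude of a rigid body without local coordinates. They succeed from almost every state of $\mathcal M=SO(3)\times\mathbb R^3$ \cite{kod,bullo,bayadi}, and no continuous time-invariant state feedback succeeds from all states \cite{bhat}.

A standard numerical scheme, however, does not keep the state on $\mathcal M$. Feedback integrators \cite{cjp} deal with this by extending the dynamics to the ambient space $\mathfrak R=\mathbb R^{3\times3}\times\mathbb R^3$ and adding a gradient term that makes $\mathcal M$ attractive. Chang \cite{chang} designed controllers for the extended system by linearization. Tejaswi, Sukumar and Banavar \cite{tsb} used a height function \cite{arsie} to obtain convergence from almost all states with $\det R>0$ and $\|R^TR-I\|<1/\sqrt3$. Their theorem concerns the differential equation, and robustness is illustrated by simulation. Can the discrete iteration itself be made to converge, with one step size, from almost every state of $\mathfrak R$?

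Related work gives partial answers. In continuous time, the gradient term of \cite{tsb} restores orthogonality from every matrix of full rank \cite{gao}, and its quaternion analogue restores the unit norm from every nonzero quaternion \cite{ko}. In discrete time, \cite{cjp} obtains an attractor close to the manifold for small steps. The landing algorithms of \cite{ap,avga} use the same gradient term for optimization, and restrict the step so that the iterates stay in a safe region around the manifold. Runge--Kutta methods for dissipative and gradient systems are analysed in \cite{hs}. General results on almost global stability of cascades \cite{wkk} and on its robustness \cite{angeli} assume isolated equilibria, whereas the half-turns form a continuum of equilibria here.

We answer the question positively for a new extension of the kinematics (Theorem~\ref{thm:main}). Our result goes beyond that of \cite{tsb} in three ways.
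\begin{itemize}
\item The tube is replaced by all of $\mathfrak R$, with no condition on the determinant or the norm of $R$.
\item Almost global convergence holds for explicit Runge--Kutta schemes, also with a sampled control, whenever $h\max\{k_e,k_d,k_p/k_d\}\le\eta_0$. The constant $\eta_0$ depends neither on the initial state nor on the gains. For forward Euler, even local stability fails when the left side exceeds $4$.
\item Under the same condition, a linear asymptotic error bound holds almost everywhere for each bounded error sequence fixed in advance.
\end{itemize}
The extension has to be changed, because with the original one forward Euler diverges on an open set at every step size (Proposition~\ref{prop:fail}). For the original differential equation we show that the tube can be enlarged to $\{\det R>0\}$ and no further (Theorem~\ref{thm:orig}).

Two features of our extension have precedents. Wu, Liu, Zhou and Li \cite{wu} compute the nearest rotation by iterating $R\mapsto2(R+\cof R)/(1+\|R\|^2)$, and our gradient term uses the cofactor matrix with the same normalization. Damping a superlinear term to stabilize an explicit scheme is the idea of taming \cite{hjk}. The main new ingredient is a Lyapunov function that decreases at every step, on the whole space, with constants that are uniform in the gains.

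Section~\ref{sec:setting} recalls the earlier result and defines the schemes. Section~\ref{sec:main} contains the theorems, and Section~\ref{sec:sharp} discusses their sharpness. The longer calculations are in the Appendix.

\subsection*{Notation:}
\begin{itemize}
\item We use $\langle A,B\rangle=\tr(A^TB)$ and its norm. ``Null'' and ``almost every'' refer to Lebesgue measure on $\mathfrak R$.
\item For $w\in\mathbb R^3$, $\hat w$ is the matrix of $y\mapsto w\times y$, and $\vee$ inverts the hat map. The standard basis is $e_1,e_2,e_3$.
\item $A_k=(A-A^T)/2$, and $\cof A=\nabla\det A$ is the cofactor matrix.
\item Every $R$ can be written as $Q_1\diag(s)Q_2$ with $Q_1,Q_2\in SO(3)$ and $s_1\ge s_2\ge|s_3|$. The $s_i$ are its signed singular values.
\end{itemize}

\section{Stabilization of a rigid body using feedback integrators}\label{sec:setting}

As in \cite{chang,tsb}, the rigid body is $\dot R=R\hat\Omega$, $\dot\Omega=u$ on $\mathcal M$. Fix a target $x_*=(R_0,0)\in\mathcal M$ and put $Z=R_0^T(R-R_0)$. The closed loops that we consider on $\mathfrak R$ have the form
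\begin{equation}\label{eq:loop}
\begin{aligned}
\dot R&=\gamma(R)R\hat\Omega-k_e\nabla V(R),\\
\dot\Omega&=-k_pZ_k^\vee-k_d\Omega,
\end{aligned}
\end{equation}
with $k_e,k_p,k_d>0$. Since $\gamma=1$ and $\nabla V=0$ on $SO(3)$, they all restrict to the same PD-controlled body on $\mathcal M$. The \emph{original extension} is
\begin{equation}\label{eq:orig}
\gamma=1,\qquad V=V_0(R):=\tfrac14\|R^TR-I\|^2 .
\end{equation}

\begin{theorem}[{\cite[Theorem 3 and Appendix A]{tsb}}]\label{thm:old}
For \eqref{eq:loop}, \eqref{eq:orig}, the point $x_*$ is asymptotically stable and attracts almost every state with $\det R>0$ and $\|R^TR-I\|<1/\sqrt3$.
\end{theorem}

Our proofs do not use this theorem. To describe digital implementations, write $f^R,f^\Omega$ for the two right sides of \eqref{eq:loop}.

\begin{definition}\label{def:scheme}
A \emph{scheme} with step $h>0$ is a map $\Phi(R,\Omega)=(R_{q+1},\Omega_{q+1})$ computed, for $i=1,\dots,q+1$, from
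\begin{align*}
R_i&=R+h\sum_{j<i}A_{ij}f^R(R_j,\Omega_j),\\
\Omega_i&=\Omega+h\sum_{j<i}B_{ij}f^\Omega(R_j,\Omega_j),
\end{align*}
where $\sum_jA_{q+1,j}=\sum_jB_{q+1,j}=1$. It has \emph{size} $\kappa$ if $\sum_j|A_{ij}|\le\kappa$ and $\sum_j|B_{ij}|\le\kappa$ for all $i$. We also count two \emph{exact schemes} as having size $1$. They are the time-$h$ flow of \eqref{eq:loop}, and the time-$h$ flow with the control held at its initial value.
\end{definition}

The choice $A=B$ gives all consistent explicit Runge--Kutta methods. Taking $B_{ij}=0$ for $j>1$ holds the control during the step. Forward Euler, semi-implicit Euler and the classical fourth-order method have size $1$. Each exact scheme is a pointwise limit of schemes of size $1$, obtained by taking more and more Euler substeps.

Theorem~\ref{thm:old} allows every initial $\Omega$. That feature is lost on discretization.

\begin{proposition}\label{prop:fail}
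For all gains and every $h>0$, forward Euler for \eqref{eq:loop}, \eqref{eq:orig} diverges from an open set containing all $(R,\Omega)\in\mathcal M$ with $\|\Omega\|^2>9/(2k_eh^3)$.
\end{proposition}

\begin{proof}
Put $b=hk_e$. The update is $R^+=R+hR\hat\Omega-bR(R^TR-I)$. Since $\langle R,R\hat\Omega\rangle=0$ and $\|R^TR\|^2\ge\|R\|^4/3$,
\[
\langle R^+,R\rangle\le\big(1+b-\tfrac b3\|R\|^2\big)\|R\|^2 .
\]
Thus $\|R\|^2>3+9/b$ implies $\|R^+\|\ge2\|R\|$. The states with $\|R^+\|^2>3+9/b$ therefore form an open set of divergence. On $\mathcal M$ we have $\|R^+\|^2=3+2h^2\|\Omega\|^2$.
\end{proof}

\section{Ambient control formulation using Lyapunov functions}\label{sec:main}

\subsection{Preliminaries}

We need two facts about a smooth map $\Phi:\mathfrak R\to\mathfrak R$ and its perturbed trajectories
\begin{equation}\label{eq:pert}
x_{n+1}=\Phi(x_n)+d_n,\qquad\bar d:=\limsup_{n\to\infty}\|d_n\| .
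\end{equation}
Let $E=E_1\cup\dots\cup E_m$ be a union of disjoint compact sets of fixed points. The first fact is a standard argument from the theory of chain recurrence \cite{conley}.

\begin{lemma}\label{lem:locate}
Let $L$ be continuous and constant on each $E_i$, with $L(\Phi(x))<L(x)$ for $x\notin E$. For each compact $\mathcal B$ and each $r>0$ there is $\delta>0$ with the following property. If $\bar d\le\delta$, every trajectory of \eqref{eq:pert} that eventually stays in $\mathcal B$ eventually stays within distance $r$ of a single $E_i$.
\end{lemma}

\begin{proof}
We may take $r$ small. Call a point of $\mathcal B$ \emph{far} if its distance from $E$ is at least $r$. There is $\beta>0$ with $L-L\circ\Phi\ge2\beta$ at far points. Choose a finite set $\Lambda\subset\mathbb R\setminus L(E)$ that meets every open subinterval of length $\beta$ of $[\min_{\mathcal B}L,\max_{\mathcal B}L]$. For $\ell\in\Lambda$ we have $L\circ\Phi<\ell$ on the compact set $\mathcal B\cap\{L\le\ell\}$.

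Hence, for small $\delta$ and large $n$, the trajectory cannot leave any of the sets $\{L\le\ell\}$, $\ell\in\Lambda$. Also, each visit to a far point lowers $L$ by at least $\beta$, and so crosses a level of $\Lambda$. There are therefore only finitely many such visits. The later steps have length $O(r+\delta)$, which is too short to pass between the neighborhoods of different $E_i$.
\end{proof}

The second fact adapts the classical cone argument \cite{hps}. Compare \cite{angeli} for isolated equilibria under disturbances, and \cite{pp} for non-isolated saddles of unperturbed gradient descent.

\begin{lemma}\label{lem:trap}
Suppose that $\Phi$ commutes with a linear orthogonal action of $SO(3)$, and that $\det D\Phi\ne0$ almost everywhere. Let $E_i$ be an orbit of the action on which $D\Phi$ has an eigenvalue of modulus greater than $1$. Then there is $r>0$ such that, for each sequence $(d_n)$ with $\bar d<r$, only a null set of initial states have trajectories that eventually stay within distance $r$ of $E_i$.
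\end{lemma}

\begin{proof}
The matrices $M_p=D\Phi(p)$, $p\in E_i$, are orthogonally conjugate. Let $\Pi_p$ be the spectral projector for the eigenvalues of modulus greater than $1$. Choose $1<\lambda_1<\lambda_2$ below all these moduli. With inverses taken on the range of $\Pi_p$, define
\begin{align*}
|\xi|_p^+&=\sum_{j\ge0}\lambda_2^{j}\|M_p^{-j}\Pi_p\xi\|,\\
|\xi|_p^-&=\sum_{j\ge0}\lambda_1^{-j}\|M_p^{j}(I-\Pi_p)\xi\| .
\end{align*}
These seminorms depend continuously on $p$, and
\begin{gather*}
\|\xi\|\le|\xi|_p^++|\xi|_p^-\le C\|\xi\|,\\
|M_p\xi|_p^+\ge\lambda_2|\xi|_p^+,\qquad|M_p\xi|_p^-\le\lambda_1|\xi|_p^- .
\end{gather*}

Let $\varepsilon$ be small and $r=\varepsilon^2$. Assume first that $\|d_n\|\le r$ for all $n$. Let $S$ be the closed set of initial states whose trajectories always stay within distance $r$ of $E_i$. Take $x_0,x_0'\in S$, put $\xi_n=x_n'-x_n$, and let $p_n\in E_i$ be nearest to $x_n$. Then $\|p_{n+1}-p_n\|=O(\varepsilon^2)$. As long as $\|\xi_n\|\le\varepsilon$, we also have
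\[
\xi_{n+1}=M_{p_n}\xi_n+O(\varepsilon\|\xi_n\|).
\]
For small $\varepsilon$, such a step preserves the condition $|\xi_n|^+_{p_n}\ge|\xi_n|^-_{p_n}$. Under this condition it multiplies $|\xi_n|^+_{p_n}$ by at least $(\lambda_1+\lambda_2)/2>1$.

Suppose that $0<\|\xi_0\|\le\varepsilon$ and that the condition holds at $n=0$. There is then a first $n$ with $\|\xi_n\|>\varepsilon$. At that time $\|\xi_n\|=O(\varepsilon)$ and $|\xi_n|^+_{p_n}\ge\varepsilon/2$. Take $p'\in E_i$ within $r$ of $x_n'$. Both $p'$ and $p_n$ are fixed points and $\|p'-p_n\|=O(\varepsilon)$, so
\[
(M_{p_n}-I)(p'-p_n)=O(\varepsilon^2).
\]
As $M_{p_n}-I$ is invertible on the range of $\Pi_{p_n}$, this gives $|\xi_n|^+_{p_n}=O(\varepsilon^2)$. For small $\varepsilon$ we have a contradiction.

So near each of its points, $S$ misses a cone with nonempty interior and with vertex at that point. By the Lebesgue density theorem, $S$ is null. Each map $\Phi+d_n$ is a local diffeomorphism off a closed null set, and hence pulls null sets back to null sets. The general case follows by applying the above to the tails of $(d_n)$ and taking a countable union of preimages.
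\end{proof}

\subsection{Rigid body stabilization}

We replace \eqref{eq:orig} by the extension $(\gamma,V)=(\gamma_1,V_1)$, where
\begin{equation}\label{eq:new}
\begin{aligned}
\gamma_1(R)&=\frac{2}{\sqrt{1+\|R\|^2}},\\
V_1(R)&=\frac{\|R\|^2-3}{2}+\frac{4(1-\det R)}{1+\|R\|^2}.
\end{aligned}
\end{equation}
With $g=\gamma_1^2$ and $\alpha=1-\frac12g^2(1-\det R)$, the gradient is
\begin{equation}\label{eq:grad}
\nabla V_1=\alpha R-g\cof R .
\end{equation}
The control law, the dynamics on $\mathcal M$ and the linearization at $x_*$ are the same as for \eqref{eq:orig}.

\begin{theorem}\label{thm:main}
For each $\kappa\ge1$ there is $\eta_0>0$, depending only on $\kappa$, with the following property. Let $R_0\in SO(3)$ and $k_e,k_p,k_d>0$ be arbitrary. Let $\Phi$ be a scheme of size $\kappa$ for \eqref{eq:loop}, \eqref{eq:new} whose step satisfies
\begin{equation}\label{eq:step}
\eta:=h\max\{k_e,\;k_d,\;k_p/k_d\}\le\eta_0 .
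\end{equation}
\begin{enumerate}
\item[(i)] Every trajectory of $\Phi$ is bounded and approaches the set of equilibria of \eqref{eq:loop}. The point $x_*$ is locally exponentially stable. Its domain of attraction is open and has null complement in $\mathfrak R$.
\item[(ii)] There is $C_*$, depending on the scheme, the gains and $h$, such that for each bounded sequence $(d_n)$ the solution of \eqref{eq:pert} satisfies
\[
\limsup_{n\to\infty}\|x_n-x_*\|\le C_*\limsup_{n\to\infty}\|d_n\|
\]
for almost every $x_0\in\mathfrak R$.
\end{enumerate}
Statement (i) also holds for the differential equation \eqref{eq:loop}, \eqref{eq:new}, for all positive gains.
\end{theorem}

To prepare the proof, replace $R$ by $R_0^TR$, so that $R_0=I$. Put
\begin{gather*}
z=R_k^\vee,\quad v=\frac{k_d}{k_p}\Omega,\quad G=\nabla V,\quad H=\nabla^2V,\\
a=hk_p/k_d,\qquad b=hk_e,\qquad c=hk_d .
\end{gather*}
Schemes commute with this linear change of variables. In the variables $x=(R,v)$, the vector field multiplied by $h$ is
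\begin{equation}\label{eq:scaled}
\big(a\gamma R\hat v-bG,\;-c(z+v)\big),
\end{equation}
and $\eta=\max\{a,b,c\}$. The ratios of $a,b,c$ are arbitrary. We work with a class of extensions that will also serve for \eqref{eq:orig}.

\begin{definition}
A pair of smooth functions $\gamma>0$ and $V$ on $\mathbb R^{3\times3}$ is \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] Both functions are invariant under $R\mapsto Q_1RQ_2$ for $Q_1,Q_2\in SO(3)$, and $\gamma(I)=1$.
\item[(A2)] For some $C$ we have $\gamma\le C/(1+\|R\|)$ and
\begin{align*}
\|D^jV\|&\le C(1+\|R\|)^{2-j},&&j\le3,\\
\|D^j(1/\gamma)\|&\le C(1+\|R\|)^{1-j},&&j\le2 .
\end{align*}
Outside a ball, $\|R\|^2\le C\min\{V,\|G\|^2\}$.
\item[(A3)] All critical points of $U(s):=V(\diag s)$, $s\in\mathbb R^3$, are nondegenerate. The point $(1,1,1)$ is critical, with Hessian $2I$.
\end{enumerate}
\end{definition}

\begin{lemma}[Appendix~\ref{app:crit}]\label{lem:pot}
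The pair $(\gamma_1,V_1)$ is admissible. For this pair, $\nabla^2U(s)$ has a negative eigenvalue at each critical point with $\diag s\notin SO(3)$. Moreover, for each $\rho\ge2$ some admissible pair equals $(1,V_0)$ on $\{\|R\|\le\rho\}$.
\end{lemma}

Fix an admissible pair. Invariance under conjugation by $\diag(1,-1,-1)$ and $\diag(-1,1,-1)$ shows that $G(\diag s)=\diag\nabla U(s)$. By (A2) and (A3), $U$ has finitely many critical points. Every scheme commutes with the action $(R,v)\mapsto(QRQ^T,Qv)$ of $SO(3)$, and fixes each point of
\[
E=\{x:\ G=0,\ z=0,\ v=0\}.
\]
The condition $z=0$ says that $R$ is symmetric. Hence $E$ is a finite union of orbits $E_1,\dots,E_m$, each containing a point $(\diag s,0)$ with $\nabla U(s)=0$. Two of them lie in $\mathcal M$, namely $E_1=\{x_*\}$ and the orbit $E_2$ of half-turns at rest.

Our Lyapunov function is
\begin{equation}\label{eq:L}
L=P+\frac{a}{2c}\|v\|^2+K_1a\langle z,v\rangle+K_2N+K_3V,
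\end{equation}
where
\[
P=\frac{3-\tr R}{2\gamma},\qquad N=\frac{\langle G,HG\rangle}{\|G\|},
\]
and $N=0$ where $G=0$. For $V=V_0$ or $V_1$, the restriction of $k_pL$ to $\mathcal M$ is the height function of \cite{tsb}, with cross-term coefficient $K_1hk_p$.

Off $\mathcal M$, the gradient term changes $P$ by an amount of order $b\|G\|$. No multiple of $V$ can compensate for this near a critical point, since $V$ decreases only by about $b\|G\|^2$. The Lipschitz function $N$ supplies a decrease of order $b\|G\|$ there, at saddles as well as at minima. Define
\[
\mathcal D=a\|v\|^2+ac\|z\|^2+b\|G\|+b\|G\|^2 .
\]
This function vanishes exactly on $E$.

\begin{lemma}[Appendix~\ref{app:lyap}]\label{lem:lyap}
There are positive constants $K_1,K_2,K_3,C,\eta_0$, depending only on the admissible pair and on $\kappa$, such that for $\eta\le\eta_0$ every scheme of size $\kappa$ satisfies, on all of $\mathfrak R$,
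\begin{gather}
L(\Phi(x))\le L(x)-\tfrac12\mathcal D(x),\label{eq:dec}\\
L(x)\ge\|R\|^2+\frac a{4c}\|v\|^2-C .\label{eq:proper}
\end{gather}
The function $N$ is Lipschitz, and $L-K_2N$ has bounded Hessian.
\end{lemma}

Applied to the flow, \eqref{eq:dec} shows that $E$ is exactly the set of equilibria of \eqref{eq:loop}.

\begin{lemma}[Appendix~\ref{app:lin}]\label{lem:lin}
After reducing $\eta_0$, with the same dependence, the eigenvalues of $D\Phi(x_*)$ satisfy $0<|\lambda|<1$. On $E_2$, $D\Phi$ has a real eigenvalue greater than $1$. The same is true at each $(\diag s,0)\in E$ for which $\nabla^2U(s)$ has a negative eigenvalue.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta_0$ from Lemmas~\ref{lem:lyap} and~\ref{lem:lin} for the pair $(\gamma_1,V_1)$. In this proof the constants $C,\theta,\theta'>0$ may depend on the scheme, the gains and $h$.
\begin{itemize}
\item \emph{Boundedness.} We have
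\[
\theta\|x\|^2-C\le L(x)\le C(1+\|x\|^2),
\]
and $\mathcal D(x)\ge\theta\|x\|^2-C$ by (A2). With \eqref{eq:dec}, the first bound gives $\|\Phi(x)\|\le C(1+\|x\|)$. Also
\[
|L(x+d)-L(x)|\le C(1+\|x\|+\|d\|)\|d\| .
\]
By \eqref{eq:dec} and Young's inequality, there is $\theta'\in(0,1)$ with
\[
L(x_{n+1})\le(1-\theta')L(x_n)+C(1+\|d_n\|^2).
\]
Every trajectory of \eqref{eq:pert} therefore satisfies
\begin{equation}\label{eq:ult}
\limsup_n\|x_n-x_*\|\le C(1+\bar d).
\end{equation}
In particular, all trajectories with $\bar d\le1$ eventually stay in one compact ball $\mathcal B$.

\item \emph{Location of limit sets.} The function $L$ is invariant under the action of $SO(3)$, so it is constant on each $E_i$. By \eqref{eq:dec}, Lemma~\ref{lem:locate} applies. Taking $d_n=0$ and $r$ arbitrary shows that every trajectory of $\Phi$ approaches $E$.

\item \emph{Unwanted equilibria.} The map $\Phi$ is real analytic, and $\det D\Phi(x_*)\ne0$ by Lemma~\ref{lem:lin}. Hence $\det D\Phi\ne0$ almost everywhere. By Lemmas~\ref{lem:pot} and~\ref{lem:lin}, Lemma~\ref{lem:trap} applies to every $E_i$ with $i\ge2$.

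\item \emph{The target.} By Lemma~\ref{lem:lin} there are a norm $|\cdot|$ and $\lambda<1$ with $|\Phi(x)-x_*|\le\lambda|x-x_*|$ near $x_*$. So $x_*$ is locally exponentially stable, and its domain of attraction is open.
\end{itemize}

Choose $r$ so small that this contraction holds within distance $r$ of $x_*$, and that Lemma~\ref{lem:trap} holds for all $i\ge2$. Take $\delta<\min\{1,r\}$ from Lemma~\ref{lem:locate}. If $\bar d\le\delta$, almost every trajectory eventually stays within distance $r$ of $x_*$. There
\[
|x_{n+1}-x_*|\le\lambda|x_n-x_*|+|d_n|,
\]
which gives (ii). If $\bar d>\delta$, then (ii) follows from \eqref{eq:ult}. The case $d_n=0$ completes (i).

For the differential equation, take $\Phi$ to be the time-$h$ flow, with any $h$ satisfying \eqref{eq:step}. Continuous dependence on initial data extends the conclusions from the times $nh$ to all times.
\end{proof}

\subsection{The original closed loop}

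The same Lyapunov function shows how far Theorem~\ref{thm:old} can be extended without changing the system.

\begin{theorem}\label{thm:orig}
Consider \eqref{eq:loop}, \eqref{eq:orig} with any positive gains.
\begin{enumerate}
\item[(i)] The domain of attraction of $x_*$ is an open subset of $\{\det R>0\}$, and its complement in that set is null.
\item[(ii)] For each compact $\mathcal K_0\subset\{\det R>0\}$ and each $\kappa$ there is $h_0>0$ with the following property. Every scheme of size $\kappa$ with $h\le h_0$ converges exponentially to $x_*$ from almost every point of $\mathcal K_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The matrix $S=RR^T$ satisfies $\dot S=-2k_eS(S-I)$. Each singular value of $R$ therefore obeys $\dot s=k_es(1-s^2)$, and the sign of $\det R$ is constant. In particular, no state with $\det R\le0$ is attracted to $x_*$.

Choose $r\ge2$ so that $\mathcal K_0$ lies in
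\[
\mathcal K=\{\det R>0,\ r^{-1}\le s_i\le r,\ \|v\|\le2r\}.
\]
On $\mathcal K$ we have $\|z\|\le\sqrt{3/2}\,r$, and $\frac d{dt}\|v\|\le k_d(\|z\|-\|v\|)$. The time-$h$ flow thus maps $\mathcal K$ into itself, and for $h\le1$ the bounds on $s_i$ and $\|v\|$ hold with a margin of at least $\theta h$, for some $\theta>0$. A scheme of size $\kappa$ differs from this flow by $O(h^2)$ on $\mathcal K$, and singular values are Lipschitz functions of $R$. So $\Phi(\mathcal K)\subset\mathcal K$ for small $h$, and all stages lie in $\{\|R\|\le2r\}$.

On $\mathcal K$, then, $\Phi$ agrees with the scheme for the admissible pair given by Lemma~\ref{lem:pot} with $\rho=3r$. By Lemmas~\ref{lem:lyap} and~\ref{lem:locate}, every trajectory in $\mathcal K$ approaches $E_1$ or $E_2$, since the other equilibria have $\det R\le0$. The original map $\Phi$ is analytic. By Lemmas~\ref{lem:lin} and~\ref{lem:trap}, only a null set of trajectories approach $E_2$, and $x_*$ is locally exponentially stable. This proves (ii). Applying (ii) to the flow, and exhausting $\{\det R>0\}$ by compact sets, gives (i).
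\end{proof}

\section{Sharpness and examples}\label{sec:sharp}

\subsection{Step size}

For forward Euler, condition \eqref{eq:step} is within an absolute constant factor of what local stability requires, whatever the gains.

\begin{proposition}
If $\eta>4$, then $x_*$ is unstable for forward Euler applied to \eqref{eq:loop}, \eqref{eq:new}.
\end{proposition}

\begin{proof}
On the subspaces of Appendix~\ref{app:lin}, $D\Phi(x_*)$ acts as $1-2b$ or as $\left(\begin{smallmatrix}1&a\\-c&1-c\end{smallmatrix}\right)$. If $b>1$, the scalar has modulus greater than $1$. If $a>1$, the matrix has determinant greater than $1$. If $c>4$, its trace is less than $-2$. In each case some eigenvalue lies outside the closed unit disc.
\end{proof}

\subsection{Return to the manifold}

With the original extension, the matrices that fail to return to $SO(3)$ are those with $\det R\le0$. With the new one they form a set of the least possible dimension.

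\begin{proposition}
A solution of \eqref{eq:loop}, \eqref{eq:new} approaches $\mathcal M$ if and only if $s_2+s_3>0$ at time $0$. The remaining matrices form a set of Hausdorff dimension $7$. If $SO(3)$ is an asymptotically stable set for any locally Lipschitz vector field on $\mathbb R^{3\times3}$, the complement of its domain of attraction has Hausdorff dimension at least $7$.
\end{proposition}

\begin{proof}
The solution is $R(t)=Q_1\diag(s(t))Q_2(t)$, where $\dot s=-k_e\nabla U(s)$ and $\dot Q_2=\gamma_1Q_2\hat\Omega$. For $\{i,j,l\}=\{1,2,3\}$, \eqref{eq:grad} gives
\[
\tfrac d{dt}(s_i\pm s_j)=k_e(\pm gs_l-\alpha)(s_i\pm s_j).
\]
So the region $s_1\ge s_2\ge|s_3|$ and its face $s_2+s_3=0$ are invariant. Off the face, the ratio $(s_2+s_3)/(s_1+s_2)$ has logarithmic derivative $k_eg(s_1-s_3)\ge0$, and so stays away from zero. The gradient flow of $U$ converges to a critical point. By Appendix~\ref{app:crit}, the origin is a repeller, and all other critical points in the region, except $(1,1,1)$, lie on the face. This proves the first claim.

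Matrices on the face have the form $-Q(s_2I+(s_1-s_2)ww^T)$ with $Q\in SO(3)$ and $\|w\|=1$. Their dimension is therefore at most $3+2+2=7$. Equality follows from the last claim, applied to $-\nabla V_1$.

For the last claim, suppose that the complement $X$ has dimension less than $7$. Span a noncontractible loop of $SO(3)$ by a smooth map $\psi$ of a closed disc into $\mathbb R^{3\times3}$. The set $X-\operatorname{im}\psi$ of differences has dimension less than $9$, so arbitrarily small translates of $\psi$ miss $X$. The flow carries such a translate into a tubular neighborhood of $SO(3)$. By stability, its boundary stays in that neighborhood throughout. Projecting to $SO(3)$ then contracts the loop, a contradiction.
\end{proof}

For example, $R(0)=\diag(1,1,-\frac12)$ returns to $SO(3)$ under \eqref{eq:new}. Under \eqref{eq:orig} it approaches the orthogonal matrices of determinant $-1$.

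\subsection{Numerical robustness}

For forward Euler, additive noise in the measurements used by the PD law enters exactly as $d_n$ in \eqref{eq:pert}. Theorem~\ref{thm:main}(ii) therefore covers bounded measurement noise of any size.

\begin{remark}
The exceptional set in Theorem~\ref{thm:main}(ii) depends on $(d_n)$. Errors that depend on the state, such as rounding errors, are covered only by \eqref{eq:ult} and Lemma~\ref{lem:locate}. Also, $\mathcal M$ is itself null in $\mathfrak R$, so the theorem does not by itself decide the fate of initial states on $\mathcal M$. Random errors remove this last limitation. Suppose that $(d_n)$ is almost surely bounded, and that $d_0$ has a density and is independent of the later errors. By Fubini's theorem applied to $x_1$, the bound in (ii) then holds almost surely from \emph{every} $x_0$.
\end{remark}

\section{Conclusions}

We changed the extension of the attitude kinematics off $SO(3)$ and completed the height function of \cite{tsb} to a Lyapunov function on the whole ambient space. Under the step condition \eqref{eq:step}, explicit schemes for the unchanged PD law then converge from almost every ambient state and tolerate bounded errors fixed in advance. For forward Euler the condition is optimal up to a constant. The best value of that constant remains open.

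\section{Appendix}

\subsection{Calculation of the critical points}\label{app:crit}

We prove Lemma~\ref{lem:pot}. For $(\gamma_1,V_1)$, (A1) is clear. The $j$th derivatives of $V_1-\frac12\|R\|^2$ and of $1/\gamma_1$ are $O((1+\|R\|)^{1-j})$, which gives (A2). By \eqref{eq:grad},
\[
\partial_iU=\alpha s_i-gs_js_l,\qquad\{i,j,l\}=\{1,2,3\}.
\]
The function $U$ is invariant under permutations and under changing two signs. At a critical point, $\alpha s_i^2=gs_1s_2s_3$ for each $i$. There are two cases.

\emph{Case $\alpha\ne0$.} All $|s_i|$ are equal, so up to symmetry $s=t(1,1,1)$. On this line
\[
\partial_iU=t(\alpha-gt)=\frac{t(t-1)(9t^3+5t^2+11t+7)}{(1+3t^2)^2}.
\]
The cubic has positive derivative and a single real root $t_*\in(-1,0)$. The roots $0,1,t_*$ are thus simple. The Hessian eigenvalue in the direction $(1,1,1)$ is the $t$-derivative of this expression. It equals $-7$ at $0$, equals $2$ at $1$, and is nonzero at $t_*$.

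In the directions orthogonal to $(1,1,1)$, $\alpha$ and $g$ are stationary, so the Hessian acts as $\alpha+gt$. At $t=0$ this is $-7$. At the other roots it is $2gt$, which equals $2$ at $t=1$ and is negative at $t_*$.

\emph{Case $\alpha=0$.} All products $s_js_l$ vanish, so up to symmetry $s=(t,0,0)$. Then $g^2=2$ and $t^2=2\sqrt2-1$. The Hessian is
\[
\begin{pmatrix}gt^2&0&0\\0&0&-gt\\0&-gt&0\end{pmatrix},
\]
with eigenvalues $gt^2$ and $\pm gt$.

This proves (A3) and the claim about negative eigenvalues. Since $V_1$ tends to infinity with $\|R\|$, it also follows that $V_1\ge0$, with equality exactly on $SO(3)$.

For the last claim, let $\chi$ be a smooth nonincreasing function of $\|R\|$ that equals $1$ on $[0,\rho]$ and $0$ on $[2\rho,\infty)$. Choose $M>0$ with $M\|R\|^2\ge V_0$ for $\rho\le\|R\|\le2\rho$. Set
\[
\gamma=\chi+(1-\chi)\gamma_1,\qquad V=\chi V_0+(1-\chi)M\|R\|^2 .
\]
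Then (A1) and (A2) hold. For $\|R\|\ge\rho$ we have $\langle R,\nabla V_0\rangle\ge\|R\|^4/3-\|R\|^2>0$ and $\chi'\cdot(V_0-M\|R\|^2)\ge0$. Hence $\langle R,\nabla V\rangle>0$ there. The critical points of $U$ are therefore those of $\frac14\sum_i(s_i^2-1)^2$. They have $s_i\in\{0,\pm1\}$ and Hessian $\diag(3s_i^2-1)$, so (A3) holds.

\subsection{Calculation of the increment of the Lyapunov function}\label{app:lyap}

We prove Lemma~\ref{lem:lyap}. All constants, including those in $O(\cdot)$, depend only on the admissible pair and on $\kappa$, and $\eta$ is small in terms of them. They do not depend on the state, on $a,b,c$, or on the number of stages. The exact schemes then follow by passing to the limit in \eqref{eq:dec}.

We use the following facts.
\begin{itemize}
\item By (A2), $T(R):=\gamma R$ and $H$ are bounded and Lipschitz, and $G$ is Lipschitz. The function $P$ has bounded Hessian, and $\|\nabla P\|\le C(1+\|G\|)$.
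\item By (A1), $G(RQ)=G(R)Q$ and $N(RQ)=N(R)$ for $Q\in SO(3)$. Differentiating along rotations, and using $\tr(R\hat w)=-2\langle z,w\rangle$, we get
\begin{equation}\label{eq:ids}
\begin{gathered}
\langle G,R\hat w\rangle=0,\qquad H[R\hat w]=G\hat w,\\
\langle\nabla P,T\hat w\rangle=\langle z,w\rangle .
\end{gathered}
\end{equation}
\item Where $G\ne0$, we have $\|\nabla N\|\le3\|H\|^2+\|D^3V\|\|G\|\le C$. Also $|N|\le C\|G\|$. So $N$ is globally Lipschitz.
\item There is $\theta>0$ such that, with $\bar G=G/\|G\|$,
\begin{equation}\label{eq:nondeg}
\|H\bar G\|^2+\|G\|\ge\theta\quad\text{wherever }G\ne0 .
\end{equation}
By (A1) it suffices to check this at $R=\diag s$, where $HG=\diag(\nabla^2U\,\nabla U)$. If $\|G\|$ is small, then $s$ is close to one of the finitely many critical points of $U$, and $\nabla^2U$ is invertible at those points.
\end{itemize}
A subscript $j$ denotes the value at stage $j$. Quantities without subscript are evaluated at $x$, which is stage $1$. A superscript $+$ denotes stage $q+1$, and $\Delta$ denotes the increment over the step.

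\emph{Step 1: size of the stages.} Put $Y_j=aT_j\hat v_j-bG_j$ and $y_j=-c(z_j+v_j)$. With maxima over $1\le j\le q+1$, let
\[
\sigma=\max_j(a\|v_j\|+b\|G_j\|),\qquad\tau=\max_j\|y_j\| .
\]
Then $Y_j=O(\sigma)$, $R_j-R=O(\sigma)$ and $v_j-v=O(\tau)$. Consequently
\begin{align*}
\sigma&\le a\|v\|+b\|G\|+C(a\tau+b\sigma),\\
\tau&\le c(\|z\|+\|v\|)+Cc(\sigma+\tau).
\end{align*}
For small $\eta$ we obtain first $\tau\le Cc(\|z\|+\|v\|+\sigma)$, and then $\sigma\le C(a\|v\|+ac\|z\|+b\|G\|)$. Hence
\begin{equation}\label{eq:size}
\sigma^2\le C\eta\mathcal D,\qquad\frac ac\tau^2\le C(ac\|z\|^2+\eta\mathcal D).
\end{equation}

\emph{Step 2: a gradient step followed by a rotation.} Let $\zeta=\max_j\|G_j-G\|$ and $w_i=\sum_jA_{ij}v_j$, so that $aw_i=O(\sigma)$. Since $a\|v_j\|\|T_j-T\|=O(\sigma^2)$,
\begin{equation}\label{eq:stage}
R_i=R+aT\hat w_i-b\Big(\sum_jA_{ij}\Big)G+O(\sigma^2+b\zeta).
\end{equation}
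Taylor's formula and \eqref{eq:ids} give
\[
G_i-G=a\gamma G\hat w_i+O(b\|G\|+\sigma^2+b\zeta).
\]
Thus $\zeta\le C((\sigma+b)\|G\|+\sigma^2)$. As $b\|G\|\le\sigma$, it follows that
\begin{equation}\label{eq:zeta}
b\zeta\le C(\sigma^2+b^2\|G\|)\le C\eta\mathcal D .
\end{equation}
Let $\Xi=a\gamma\hat w_{q+1}$ and $Q=e^{\Xi}\in SO(3)$. Because $\Xi$ is skew,
\[
Q-I=O(\gamma\sigma),\qquad Q-I-\Xi=O(\gamma^2\sigma^2).
\]
Both $\gamma$ and $\gamma^2\|R\|$ are bounded. So \eqref{eq:stage} with $i=q+1$ yields
\begin{equation}\label{eq:split}
R^+=(R-bG)Q+O(\eta\mathcal D).
\end{equation}

\emph{Step 3: the increment of $N$.} By \eqref{eq:split} and the invariance and Lipschitz continuity of $N$,
\[
N(R^+)=N(R-bG)+O(\eta\mathcal D).
\]
Suppose that $G\ne0$, and put $\nu(Y)=\langle Y,HY\rangle/\|Y\|$, with $H$ frozen at $R$. This function is Lipschitz and homogeneous of degree one. At $R-bG$ the Hessian is $H+O(b\|G\|)$, and the gradient is $G-bHG+O(b^2\|G\|^2)$. Therefore
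\[
N(R-bG)=\|G\|\,\nu(\bar G-bH\bar G)+O(b\|G\|^2).
\]
Expanding at the unit vector $\bar G$,
\begin{align*}
\nu(\bar G-bH\bar G)&=\nu(\bar G)-2b\|H\bar G\|^2\\
&\qquad+b\langle\bar G,H\bar G\rangle^2+O(b^2)\\
&\le\nu(\bar G)-b\|H\bar G\|^2+Cb^2 .
\end{align*}
Using \eqref{eq:nondeg} and $b^2\|G\|\le\eta\mathcal D$, we conclude that
\begin{equation}\label{eq:dN}
\Delta N\le-\theta b\|G\|+Cb\|G\|^2+C\eta\mathcal D .
\end{equation}
This also holds when $G=0$, since then $R-bG=R$.

\emph{Step 4: the increments of $V$ and $P$.} Any function $F(R)$ with bounded Hessian satisfies
\[
\Delta F=\sum_jA_{q+1,j}\langle\nabla F(R_j),Y_j\rangle+O(\sigma^2).
\]
By \eqref{eq:ids}, $\langle G_j,Y_j\rangle=-b\|G_j\|^2=-b\|G\|^2+O(\sigma^2)$. Hence
\begin{equation}\label{eq:dV}
\Delta V=-b\|G\|^2+O(\eta\mathcal D).
\end{equation}
Likewise,
\[
\langle\nabla P(R_j),Y_j\rangle=a\langle z_j,v_j\rangle+O(b\|G_j\|+b\|G_j\|^2).
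\]
Here $b\|G_j\|\le b\|G\|+b\zeta$ and $b\|G_j\|^2\le b\|G\|^2+C\sigma^2$. Also
\[
a\langle z_j,v_j\rangle=a\langle z,v\rangle+O(\sigma^2+a\|z\|\tau),
\]
and $a\|z\|\tau\le ac\|z\|^2+\frac ac\tau^2$. Put $J=ac\|z\|^2+b\|G\|+b\|G\|^2$. Then \eqref{eq:size} and \eqref{eq:zeta} give
\begin{equation}\label{eq:dP}
\Delta P=a\langle z,v\rangle+O(J+\eta\mathcal D).
\end{equation}

\emph{Step 5: the terms containing $v$.} We have $\Delta v=O(\tau)$, and more precisely $\Delta v=-c(z+v)+O(c\sigma+c\tau)$. Moreover $a\|v\|\sigma\le\sigma^2$ and $a\|v\|\tau\le ac\|v\|^2+\frac ac\tau^2$. By \eqref{eq:size},
\begin{equation}\label{eq:dK}
\frac a{2c}\Delta\|v\|^2=-a\langle z,v\rangle-a\|v\|^2+O(J+\eta\mathcal D).
\end{equation}
For the cross term, $a\langle\Delta z,v^+\rangle=O(\sigma^2)$. Young's inequality and \eqref{eq:size} then give
\begin{align}
a\Delta\langle z,v\rangle&=a\langle z,\Delta v\rangle+O(\sigma^2)\notag\\
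&\le-\tfrac12ac\|z\|^2+Cac(\|v\|^2+\tau^2)+C\sigma^2\notag\\
&\le-\tfrac12ac\|z\|^2+C\eta\mathcal D .\label{eq:dX}
\end{align}

\emph{Step 6: choice of the constants.} The terms $a\langle z,v\rangle$ in \eqref{eq:dP} and \eqref{eq:dK} cancel. Combining \eqref{eq:dN}--\eqref{eq:dX}, we find $C_1$, independent of the $K_i$, such that
\begin{align*}
\Delta L\le{}&-a\|v\|^2-(\tfrac12K_1-C_1)ac\|z\|^2\\
&-(\theta K_2-C_1)b\|G\|\\
&-(K_3-C_1K_2-C_1)b\|G\|^2\\
&+C_1(1+K_1+K_2+K_3)\eta\mathcal D .
\end{align*}
Take $K_1=2(C_1+1)$, $K_2=(C_1+1)/\theta$ and $K_3\ge C_1K_2+C_1+1$. Next, $|P|+|N|\le C(1+\|R\|^2)$, and
\[
K_1a|\langle z,v\rangle|\le\frac a{4c}\|v\|^2+K_1^2ac\|z\|^2 .
\]
Since $ac\le1$ and $V$ grows quadratically, \eqref{eq:proper} holds once $K_3$ is large enough. Finally, choose $\eta_0$ so that $C_1(1+K_1+K_2+K_3)\eta_0\le\frac12$. This gives \eqref{eq:dec}.

\subsection{Calculation of the linearization}\label{app:lin}

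We prove Lemma~\ref{lem:lin}. At an equilibrium, $D\Phi$ is the same scheme applied to the linearization of \eqref{eq:scaled}. The estimates below are uniform in the number of stages, so they pass to the exact schemes. The subspaces that we use are invariant under both components of the linearized field.

At $(\diag s,0)\in E$, let $\xi$ be an eigenvector of $\nabla^2U(s)$ with eigenvalue $\mu$. The linearized field multiplies $(\diag\xi,0)$ by $-b\mu$. So $D\Phi$ multiplies it by $1-b\mu(1+O(\eta))$, which exceeds $1$ if $\mu<0$. At $x_*$ we have $\mu=2$. By conjugation, $D\Phi(x_*)$ acts as $1-2b(1+O(\eta))\in(0,1)$ on all symmetric perturbations of $R$.

Now consider a plane of perturbations $(\phi R\hat e_i,we_i)$, with $\phi,w\in\mathbb R$. For $R=I$ take any $i$ and put $\epsilon=1$. For $R=\diag(1,-1,-1)$ take $i=1$ and put $\epsilon=-1$. By \eqref{eq:ids}, the linearized field on the plane is
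\[
(\phi,w)\mapsto\big(aw,\,-c(\epsilon\phi+w)\big).
\]
For $|\phi|+|w|\le1$, the stages satisfy $\phi_j-\phi=O(a)$ and $w_j-w=O(c)$. On this plane, therefore,
\[
D\Phi-I=\begin{pmatrix}O(ac)&a+O(ac)\\-\epsilon c+O(c\eta)&-c+O(c\eta)\end{pmatrix}.
\]
This matrix has trace $-c(1+O(\eta))$ and determinant $\epsilon ac(1+O(\eta))$.

If $\epsilon=-1$, the determinant is negative. There is then a positive eigenvalue, which proves the claim on $E_2$. If $\epsilon=1$, the eigenvalues $\mu$ either lie in $(-2c,0)$, or form a complex pair with
\[
|1+\mu|^2=1-c(1+O(\eta))\in(0,1).
\]
The three planes at $x_*$ and the symmetric perturbations together span $\mathfrak R$. This completes the proof.

\end{document}
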